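\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\rT{{\rm T}} \def\rd{{\rm d}} \def\Tr{\operatorname{Tr}} \def\adj{\operatorname{adj}}
\def\bra{\langle} \def\ket{\rangle} \def\wt{\widetilde} \def\wh{\widehat}
\def\mR{{\mathbb R}} \def\mP{{\mathbb P}} \def\mL{{\mathbb L}}
\def\bJ{{\bf J}} \def\bE{{\bf E}}
\def\cA{{\mathcal A}} \def\cB{{\mathcal B}} \def\cC{{\mathcal C}} \def\cE{{\mathcal E}}
\def\cG{{\mathcal G}} \def\cH{{\mathcal H}} \def\cJ{{\mathcal J}} \def\cK{{\mathcal K}}
\def\cL{{\mathcal L}} \def\cN{{\mathcal N}} \def\cO{{\mathcal O}} \def\cS{{\mathcal S}}
\def\cX{{\mathcal X}} \def\cZ{{\mathcal Z}}
\def\fL{{\mathfrak L}} \def\fM{{\mathfrak M}} \def\fN{{\mathfrak N}}
\def\fm{{\mathfrak m}} \def\fn{{\mathfrak n}}

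\begin{document}

\title{Finite-horizon coherent quantum LQG control: a Hamilton-Jacobi variational inequality and generalized optimal controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the finite-horizon coherent quantum Linear Quadratic Gaussian (CQLQG) problem for time-varying linear plants and physically realizable controllers of fixed order. Vladimirov and Petersen derived a Hamilton-Jacobi equation and formulas for the optimal gains, assuming that the minimum cost function is smooth and that two operators built from its gradient are positive definite. We remove both assumptions. For any plant with continuous coefficients, the minimum cost function on positive definite covariance matrices is differentiable almost everywhere and is the greatest one-sided Lipschitz solution of a variational inequality. This inequality reduces to their equation wherever the two operators are nonsingular. The excess cost of any controller bounds a weighted mean square deviation of its gains from the quasi-separated gains. For standard feedthrough matrices and a nonsingular control penalty, every minimizing sequence has a subsequence converging to a generalized controller of the same order, possibly impulsive, whose cost is exactly the original infimum. Finally, a one-mode problem is solved in closed form. Its minimum cost function is not everywhere differentiable, and on an open set the Hamilton-Jacobi equation fails and no ordinary controller is optimal.
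\end{abstract}

\section{Introduction}

In coherent quantum feedback, a quantum plant is controlled by another quantum system, and the two exchange bosonic fields without measurement. For open oscillators the interconnection is described by linear quantum stochastic differential equations (QSDEs) \cite{HP}. The coefficients of the controller cannot be chosen freely. They must preserve the canonical commutation relations (CCRs), which leads to the quadratic physical realizability (PR) conditions \cite{JNP}.

The CQLQG problem, posed in \cite{NJP}, asks for a PR controller that minimizes a mean square cost. For its infinite-horizon version, first-order optimality conditions \cite{VP13}, gradient descent \cite{SVP}, a homotopy method \cite{VP20} and controllers of Luenberger type \cite{VP22} have been developed. These results concern stationary or locally optimal controllers.

Global optimality over a bounded time interval was addressed by Vladimirov and Petersen \cite{VP}, whose paper is the closest earlier work. They regarded the closed-loop covariance matrix as the state of a deterministic system and applied dynamic programming. Their main result \cite[Theorem 2]{VP} is a Hamilton-Jacobi equation (HJE) for the minimum cost function $V$, together with separate formulas for the two gain matrices of the controller. It assumes that $V$ is continuously differentiable and that two operators $\fM$, $\fN$, which involve the gradient of $V$, are positive definite. Both assumptions concern the unknown function $V$, and existence of an optimal controller was left open.

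The present paper treats the same problem without these assumptions.
\begin{itemize}
\item Theorem~\ref{th:HJ} characterizes $V$, for every plant with continuous coefficients, as the greatest solution of a variational inequality. It implies the HJE of \cite{VP}.
\item Theorem~\ref{th:gain} extends the gain formulas to an error bound that holds for every controller, whether or not $V$ is differentiable or the infimum is attained.
\item Theorem~\ref{th:exist} shows, for standard feedthrough matrices and a nonsingular control penalty, that the infimum is attained by a limit of controllers. This limit still stores at most $n$ observables at any time, where $n$ is the controller order, and obeys the PR conditions in integral form.
\item Theorem~\ref{th:ex} computes $V$ for a one-mode problem. It shows that the variational inequality cannot be replaced by the HJE, and that generalized controllers cannot be replaced by ordinary ones.
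\end{itemize}

The difficulty is that the gains enter the covariance dynamics quadratically, while the cost does not control their size. Such systems belong to impulsive control theory \cite{BR,RS,MS}, from which we take the idea of measuring time by the expended control. Characterizing a value function as the greatest subsolution is classical \cite{Vinter}, as is the link between costates and supergradients \cite{CF}. Our description of controller memory by subspaces follows the geometric viewpoint of stochastic realization theory \cite{LP}, and limits are formed by ultraproducts \cite{Heinrich}. The step specific to the quantum problem is to remove fast oscillations from the controller output without changing its CCR matrix. This is what rules out a gap between the original and limiting costs.

The paper is organised as follows. Sections~\ref{sec:sys}--\ref{sec:problem} describe the system, the PR conditions and the minimum cost function. Section~\ref{sec:HJ} establishes the variational inequality, and Section~\ref{sec:gain} deals with the gain matrices. Section~\ref{sec:exist} states the existence theorem, which is proved in Appendix~\ref{app:exist}. Section~\ref{sec:ex} presents the explicit solution, which is derived in Appendix~\ref{app:ex}. Section~\ref{sec:concl} lists what remains open.

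\section{Quantum plant and coherent controller}\label{sec:sys}

We keep the setting and normalization of \cite{VP}, and often omit time arguments. On an interval $[0,T]$, the plant and controller obey
\begin{align}
\rd x&=Ax\,\rd t+B\,\rd w+E\,\rd\eta, & \rd y&=Cx\,\rd t+D\,\rd w,\label{plant}\\
\rd\xi&=a\xi\,\rd t+b\,\rd\omega+e\,\rd y, & \rd\eta&=\zeta\,\rd t+d\,\rd\omega,\qquad \zeta:=c\xi.\label{contr}
\end{align}
The vectors $x$, $\xi$ of self-adjoint operators have even dimension $n$, and the outputs $y$, $\eta$ have dimensions $p_1$, $p_2$. The independent quantum Wiener processes $w$, $\omega$ have even dimensions $m_1$, $m_2$ and Ito matrices $I+iJ_1/2$, $I+iJ_2/2$. Here
\[
\bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad J_0:=I_{n/2}\otimes\bJ,\quad J_k:=I_{m_k/2}\otimes\bJ\ \ (k=1,2),
\]
and we put $\wt J_1:=DJ_1D^\rT$, $\wt J_2:=dJ_2d^\rT$. The process to be kept small is $\cZ:=Fx+G\zeta$. The real matrices $A,B,C,D,E,F,G,d$ are given continuous functions of time.

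Let $\cX$ be the column formed by $x$ and $\xi$. The matrix $P_t:=\operatorname{Re}\bE(\cX_t\cX_t^\rT)$ satisfies
\begin{equation}\label{Pdot}
\dot P=\cL_{t,u}(P):=\cA P+P\cA^\rT+\cB\cB^\rT,
\end{equation}
where $u$ denotes the controller parameters introduced in Section~\ref{sec:PR}, and
\[
\cA:=\begin{bmatrix}A&Ec\\eC&a\end{bmatrix},\qquad
\cB:=\begin{bmatrix}B&Ed\\eD&b\end{bmatrix},\qquad
\cC:=\begin{bmatrix}F&Gc\end{bmatrix}.
\]
We work in the cone $\mP$ of real positive definite matrices of order $2n$. It is forward invariant under (\ref{Pdot}) and contains every matrix that satisfies the uncertainty relation with a nonsingular CCR matrix. Blocks of order $n$ are denoted by $P_{jk}$, and $\bra\cdot,\cdot\ket$, $|\cdot|$ are the Frobenius inner product and norm.

\section{Physical realizability and symplectic invariance}\label{sec:PR}

It is convenient to let the CCR matrix $\Theta_t$ of the controller vary in time, with $\Theta=J_0$ initially. The PR conditions are then
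\begin{equation}\label{PR}
\dot\Theta=a\Theta+\Theta a^\rT+e\wt J_1e^\rT+bJ_2b^\rT,\qquad c\Theta+dJ_2b^\rT=0.
\end{equation}
For $\Theta\equiv J_0$, their solutions are parameterized by triples $u=(b,e,R)$ with $R$ symmetric \cite[Section 4]{VP}:
\begin{equation}\label{ac}
a=\tfrac12(e\wt J_1e^\rT+bJ_2b^\rT)J_0+J_0R,\qquad c=dJ_2b^\rT J_0.
\end{equation}
A controller (\ref{ac}) is \emph{admissible} if $b,e$ are square integrable and $R$ is integrable. Two controllers are \emph{equivalent} if they are related by $\xi_t\mapsto\sigma_t\xi_t$, where $\sigma$ is absolutely continuous, nonsingular and initially equal to $I$. Equivalent controllers produce the same processes $x$ and $\zeta$.

\begin{lemma}\label{lem:gauge}
Suppose $a\in L^1$ and $b,c,e\in L^2$ satisfy (\ref{PR}) with an absolutely continuous nonsingular antisymmetric $\Theta$, initially equal to $J_0$. Then the controller is equivalent to an admissible controller with $R=0$. It is also equivalent to a solution of (\ref{PR}) with $a=0$.
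\end{lemma}

\begin{proof}
The change of variables acts by
\[
(a,b,c,e,\Theta)\mapsto((\dot\sigma+\sigma a)\sigma^{-1},\ \sigma b,\ c\sigma^{-1},\ \sigma e,\ \sigma\Theta\sigma^\rT)
\]
and preserves (\ref{PR}). The choice $\dot\sigma=-\sigma a$ gives $a=0$. The choice $\dot\sigma=-\frac12\sigma\dot\Theta\Theta^{-1}$ makes $\sigma\Theta\sigma^\rT$ constant and thus gives an admissible controller. For the latter, the solution of $\dot\sigma=-\sigma J_0R$ is symplectic. Since then $J_0\sigma^{-1}=\sigma^\rT J_0$, the transformed matrices have the form (\ref{ac}) with the triple $(\sigma b,\sigma e,0)$.
\end{proof}

Thus the energy matrix $R$, which was left undetermined in \cite{VP}, can always be taken to be zero. We call the realization with $a=0$ the \emph{integrator form} of the controller.

\section{Coherent quantum LQG control problem}\label{sec:problem}

For the solution of (\ref{Pdot}) with $P_t=P\in\mP$, the cost and the minimum cost function are
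\[
\cE_t(P,u):=\int_t^T\bE(\cZ_s^\rT\cZ_s)\,\rd s=\int_t^T\bra\cC_s^\rT\cC_s,P_s\ket\,\rd s,\qquad V_t(P):=\inf_u\cE_t(P,u),
\]
with the infimum over admissible controllers. The cost is continuous in $u\in L^2\times L^2\times L^1$, so continuous controls, as used in \cite{VP}, give the same $V$. Concatenation of controls shows that, along any admissible trajectory,
\begin{equation}\label{DP}
\psi(s):=V_s(P_s)+\int_t^s\bra\cC_r^\rT\cC_r,P_r\ket\,\rd r
\end{equation}
is nondecreasing, with $\psi(t)=V_t(P)$ and $\psi(T)=\cE_t(P,u)$.

Let $\fL$ be the class of \emph{one-sided Lipschitz} functions $v$ on $[0,T]\times\mP$. This means that for each compact subset of $\mP$ there is a constant $k$ such that
\begin{equation}\label{Lip}
v_s(P)\leqslant v_t(P')+k(t-s+|P-P'|)
\end{equation}
for all $s\leqslant t$ and all $P,P'$ in the subset.

\begin{lemma}\label{lem:reg}
The function $V$ is upper semicontinuous, concave in $P$, and belongs to $\fL$. Every function in $\fL$ is Frechet differentiable in $(t,P)$ almost everywhere.
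\end{lemma}

\begin{proof}
The cost is continuous in $(t,P)$ and affine in $P$, which gives the first two properties. Since $0\leqslant V_t(P)\leqslant\cE_t(P,0)$, concavity makes $V_t$ locally Lipschitz on $\mP$, uniformly in $t$. Apply $u=0$ on $[s,t]$, starting from $P$ in a compact subset of $\mP$. The trajectory stays in another such subset, and both $|P_t-P|$ and the accumulated cost are $O(t-s)$. Monotonicity of (\ref{DP}) now gives (\ref{Lip}).

If $v$ satisfies (\ref{Lip}), then $v+2kt$ is locally nondecreasing along the cone $\{(h,\Delta):|\Delta|\leqslant h\}$. In a basis chosen from this cone, it is nondecreasing in each coordinate on a small closed box. Coordinatewise projection onto the box extends it to the whole space with this property. It remains to use the theorem of \cite{CC}: a real function on a Euclidean space which is nondecreasing in each coordinate is Frechet differentiable almost everywhere.
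\end{proof}

\section{Hamilton-Jacobi variational inequality}\label{sec:HJ}

For a symmetric matrix $Q$ of order $2n$, put $H:=QP$. Substituting (\ref{ac}) into the control Hamiltonian gives the decomposition found in \cite[Sections 7, 8]{VP}:
\begin{align}
\Pi_t(P,u,Q)&:=\bra\cC^\rT\cC,P\ket+\bra Q,\cL_{t,u}(P)\ket\nonumber\\
&=\Pi^0+2\bra H_{22},J_0R\ket+\bra2\fm+\fM(e),e\ket+\bra2\fn+\fN(b),b\ket,\label{Pi}
\end{align}
where
\begin{align*}
\Pi^0&:=\bra F^\rT F,P_{11}\ket+2\bra H_{11},A\ket+\bra Q_{11},BB^\rT+Edd^\rT E^\rT\ket,\\
\fm&:=H_{21}C^\rT+Q_{21}BD^\rT,\\
\fn&:=Q_{21}Ed+J_0(H_{12}^\rT E+P_{21}F^\rT G)dJ_2,\\
\fM(e)&:=H_{22}J_0e\wt J_1+Q_{22}eDD^\rT,\\
\fN(b)&:=H_{22}J_0bJ_2+Q_{22}b+J_0P_{22}J_0bJ_2d^\rT G^\rT GdJ_2.
\end{align*}
The term with $R$ vanishes identically if and only if $H_{22}J_0$ is antisymmetric, and then $\fM$, $\fN$ are self-adjoint. Hence (\ref{Pi}) is bounded below in $u$ if and only if
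\begin{equation}\label{cond}
(H_{22}J_0)^\rT=-H_{22}J_0,\qquad \fM\succcurlyeq0,\quad \fN\succcurlyeq0,\qquad \fm\in\operatorname{ran}\fM,\quad \fn\in\operatorname{ran}\fN.
\end{equation}
In this case, let $(\cdot)^+$ denote the Moore-Penrose inverse, write $\|e\|_\fM^2:=\bra e,\fM(e)\ket$, and put
\begin{equation}\label{gains}
e^\diamond:=-\fM^+(\fm),\qquad b^\diamond:=-\fN^+(\fn).
\end{equation}
Completion of squares gives
\begin{equation}\label{squares}
\Pi_t(P,u,Q)=\Pi^0-\|\fm\|_{\fM^+}^2-\|\fn\|_{\fN^+}^2+\|e-e^\diamond\|_\fM^2+\|b-b^\diamond\|_\fN^2.
\end{equation}
At a point where a function $v$ is differentiable, we evaluate these objects at $Q=\partial_Pv$ and define the residual
\[
\rho[v]:=\partial_tv+\Pi^0-\|\fm\|_{\fM^+}^2-\|\fn\|_{\fN^+}^2.
\]
The HJE of \cite{VP} is $\rho[V]=0$.

\begin{theorem}\label{th:HJ}
For arbitrary continuous $A,B,C,D,E,F,G,d$, the following hold.
\begin{itemize}
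\item[(a)] At every point of $[0,T)\times\mP$ where $V$ is differentiable, and hence almost everywhere, the conditions (\ref{cond}) are satisfied and
\begin{equation}\label{VI}
\min\{\rho[V],\ \lambda_{\min}(\fM),\ \lambda_{\min}(\fN)\}=0.
\end{equation}
\item[(b)] If $v\in\fL$ has $v_T\leqslant0$ and satisfies (\ref{cond}) and $\rho[v]\geqslant0$ almost everywhere, then $v\leqslant V$ everywhere.
\end{itemize}
Thus $V$ is the greatest function in $\fL$ which vanishes at $t=T$ and satisfies (\ref{cond}), (\ref{VI}) almost everywhere.
\end{theorem}

\begin{proof}
(a) Fix such a point $(t,P)$, and let $\vartheta:=\partial_tV_t(P)$, $Q:=\partial_PV_t(P)$. Differentiating (\ref{DP}) at $s=t$ for constant controls gives $\vartheta+\Pi_t(P,u,Q)\geqslant0$ for all $u$. This proves (\ref{cond}) and $\rho[V]\geqslant0$.

Suppose all three numbers in (\ref{VI}) are positive. By Lemma~\ref{lem:gauge}, it suffices to consider $u=(b,e,0)$. By (\ref{squares}), there is $\delta>0$ such that $\vartheta+\Pi_t(P,u,Q)\geqslant2\delta(1+|u|^2)$. Both $\Pi_s(P',u,Q)$ and $\cL_{s,u}(P')$ are quadratic polynomials in $u$ whose coefficients are continuous in $(s,P')$. Hence, for $(s,P')$ in a neighbourhood of $(t,P)$ and all $u$,
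\[
\vartheta+\Pi_s(P',u,Q)\geqslant\delta(1+|u|^2),\qquad |\cL_{s,u}(P')|\leqslant k(1+|u|^2).
\]
Take a small $h>0$. For any admissible control, define $s\leqslant t+h$ by $\int_t^s(1+|u_r|^2)\,\rd r=h$. Up to time $s$, the trajectory stays in this neighbourhood, and $|P_s-P|\leqslant kh$. Differentiability at $(t,P)$ therefore gives
\[
\cE_t(P,u)\geqslant\psi(s)=V_t(P)+\int_t^s(\vartheta+\Pi_r(P_r,u_r,Q))\,\rd r+o(h)\geqslant V_t(P)+\delta h+o(h),
\]
where $o(h)$ is uniform in the control. For small $h$, this contradicts the definition of $V$.

(b) By assumption, $\partial_tv+\Pi_t(P,u,\partial_Pv)\geqslant0$ for all $u$, outside a null set of points $(t,P)$. Fix $t$ and a continuous control on $[t,T]$. The map $P\mapsto P_s$ is affine and invertible, so $(s,P)\mapsto(s,P_s)$ is a $C^1$ diffeomorphism onto its image. By Fubini's theorem, for almost every $P$ the trajectory avoids the null set for almost every $s$. For such $P$,
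\[
\frac{\rd}{\rd s}v_s(P_s)\geqslant-\bra\cC_s^\rT\cC_s,P_s\ket\qquad\text{for almost all }s.
\]
By (\ref{Lip}), $s\mapsto v_s(P_s)$ is the sum of a nondecreasing function and a linear function. Its increment is therefore at least the integral of its derivative, and $v_t(P)\leqslant\cE_t(P,u)$. Both sides are continuous in $P$, so this holds on all of $\mP$. Now take the infimum over $u$.
\end{proof}

The equation $\rho[V]=0$ thus holds at each individual point where $V$ is differentiable and $\fM$, $\fN$ are nonsingular. Maximality cannot be dropped from the characterization, since $v=0$ also satisfies (\ref{cond}) and (\ref{VI}).

The operator conditions simplify when $D=[I_{p_1}\ 0]$ with even $p_1\geqslant2$. Identify each consecutive pair of columns $e_1,e_2$ of $e$ with $e_1+ie_2$. Then $\fM$ acts as multiplication by the Hermitian matrix
\[
\Lambda:=Q_{22}+iH_{22}J_0.
\]
The first two terms of $\fN$ act in the same way, and the third is positive semi-definite, because its quadratic form is $\Tr(GcP_{22}c^\rT G^\rT)$. Hence (\ref{VI}) becomes
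\[
\min\{\rho[V],\ \lambda_{\min}(\Lambda)\}=0.
\]
At any $P$ with $P_{12}=0$ and $P_{22}=I$, the matrix $\Lambda=Q_{22}(I+iJ_0)$ is singular. For such $D$, the assumptions of \cite[Theorem 2]{VP} therefore never hold on the whole state space.

\section{Optimal controller gain matrices}\label{sec:gain}

A given trajectory may stay in the set where $V$ is not differentiable. By concavity, however, $V_t$ has a \emph{supergradient} at every $P\in\mP$, that is, a symmetric matrix $Q$ with $V_t(P')\leqslant V_t(P)+\bra Q,P'-P\ket$ for all $P'\in\mP$. Along a trajectory, supergradients can be chosen measurably, for example by taking the one of least norm.

\begin{theorem}\label{th:gain}
Under the assumptions of Theorem~\ref{th:HJ}, let $u$ be any admissible controller and $P_t$ its trajectory with $P_0\in\mP$. Let $Q_t$ be any measurable choice of supergradients of $V_t$ at $P_t$. Then (\ref{cond}) holds at $(t,P_t,Q_t)$ for almost all $t$, and the corresponding gains (\ref{gains}) satisfy
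\begin{equation}\label{excess}
\int_0^T\big(\|e_t-e_t^\diamond\|_{\fM_t}^2+\|b_t-b_t^\diamond\|_{\fN_t}^2\big)\,\rd t\ \leqslant\ \cE_0(P_0,u)-V_0(P_0).
\end{equation}
\end{theorem}

\begin{proof}
The function $Q_t$ is bounded by (\ref{Lip}). Let $\psi$ be given by (\ref{DP}) with initial time $0$. Almost every $t<T$ is a point of differentiability of $\psi$ and a Lebesgue point of $Q$, of $\dot P$ and of the running cost. Fix such a $t$. There is a sequence $h\downarrow0$ along which $Q_{t+h}\to Q_t$.

Let $u'$ be any constant control, with output matrix $\cC'$ and trajectory $P'$ starting from $(t,P_t)$. Monotonicity of (\ref{DP}) for $u'$ and the supergradient inequality give
\[
V_t(P_t)\leqslant\int_t^{t+h}\bra\cC_s'^{\rT}\cC_s',P_s'\ket\,\rd s+V_{t+h}(P_{t+h})+\bra Q_{t+h},P'_{t+h}-P_{t+h}\ket.
\]
Subtract $V_t(P_t)$, divide by $h$ and pass to the limit along the sequence. This yields
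\[
\Pi_t(P_t,u_t,Q_t)-\Pi_t(P_t,u',Q_t)\leqslant\dot\psi(t).
\]
Since $u'$ is arbitrary, (\ref{cond}) holds. By (\ref{squares}), the integrand in (\ref{excess}) is at most $\dot\psi(t)$. Finally, $\int_0^T\dot\psi\,\rd t\leqslant\psi(T)-\psi(0)$.
\end{proof}

The split boundary value problem of \cite[Section 9]{VP} was derived there for a twice continuously differentiable $V$. It now follows with no smoothness assumption.

\begin{corollary}\label{cor:BVP}
Suppose an admissible controller is optimal for $P_0\in\mP$. Let $Q_t$ be its observability Gramian:
\begin{equation}\label{Qdot}
\dot Q=-\cA^\rT Q-Q\cA-\cC^\rT\cC,\qquad Q_T=0.
\end{equation}
Then (\ref{cond}), $\fM(e)=-\fm$ and $\fN(b)=-\fn$ hold for almost all $t$. Suppose also that $V_0$ is differentiable at $P_0$, as it is for almost all $P_0$, and that $\fM_t$, $\fN_t$ are nonsingular for $t<T$. Then the optimal admissible controller is unique up to equivalence.
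\end{corollary}

\begin{proof}
The affine function $\cE_t(\cdot,u)$ has gradient $Q_t$, majorizes $V_t$ and equals it at $P_t$. So $Q_t$ is a supergradient, and (\ref{excess}) applies with zero right-hand side.

For uniqueness, take two optimal controllers and make $R=0$ in both. This symplectic change of variables preserves nonsingularity of $\fM$, $\fN$. Both controllers have $Q_0=\partial_PV_0(P_0)$. Near a point where $\fM$, $\fN$ are nonsingular, substitution of the gains turns (\ref{Pdot}), (\ref{Qdot}) into an ODE which is locally Lipschitz in $(P,Q)$. Hence the two solutions, and their gains, coincide.
\end{proof}

\section{Existence of a generalized optimal controller}\label{sec:exist}

In this section we fix the initial covariance matrix $P\in\mP$ and impose the usual conditions on the feedthrough and penalty matrices (compare \cite{VP20,VP22}):
\begin{equation}\label{std}
D=[I_{p_1}\ 0],\quad d=[I_{p_2}\ 0],\quad p_1,p_2\geqslant2\text{ even},\quad G_t^\rT G_t\succ0\ \text{ on }[0,T].
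\end{equation}
The gains of a minimizing sequence need not be bounded. We therefore describe a controller by the observables it stores.

Let $\cH_0:=\mR^n\oplus L^2([0,T],\mR^{p_1})\oplus L^2([0,T],\mR^{m_2})$. To $f=(f_0,f_1,f_2)\in\cH_0$ we assign the observable
\[
X(f):=f_0^\rT\xi_0+\int_0^T(f_1^\rT\rd y+f_2^\rT\rd\omega).
\]
As in the PR conditions, $y$ is treated here as a free input field. Then $[X(f),X(g)]=i\bra f,\cJ g\ket$ with $\cJ:=J_0\oplus\wt J_1\oplus J_2$. Let $\pi_t$ be the projection which multiplies $f_1,f_2$ by the indicator $1_{[0,t]}$.

An \emph{ancillary noise} is a real Hilbert space $\cN$ with an antisymmetric orthogonal operator $\cJ$ and a nondecreasing family of orthogonal projections $\pi_t$ commuting with $\cJ$. It indexes a Gaussian bosonic field which is independent of $\cX_0$, $w$, $\omega$ and has the same statistics as $\omega$, namely $\bE(X(f)X(g))=\bra f,(I+i\cJ/2)g\ket$. A jump of $\pi_t$ supplies fresh oscillator modes at a single instant. Put $\cH:=\cH_0\oplus\cN$.

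\begin{definition}\label{def:gen}
A \emph{generalized controller of order $n$} consists of an ancillary noise, subspaces $\cS_t\subset\pi_t\cH$ with $\dim\cS_t\leqslant n$, and a square integrable family of linear maps $\lambda_t:\mR^{p_2}\to\cH$, such that:
\begin{itemize}
\item[(G1)] $\pi_s\cS_t\subset\cS_s$ for $s\leqslant t$;
\item[(G2)] $\operatorname{ran}\lambda_t\subset\cS_t$ for almost all $t$;
\item[(G3)] $\kappa_s^*\cJ\cS_t=\{0\}$ for $s\leqslant t$, where $\kappa_s:=\int_0^s\lambda_r\,\rd r+(0,0,1_{[0,s]}d^\rT)$.
\end{itemize}
Its output is given by $z^\rT\zeta_t=X(\lambda_tz)$, so that $z^\rT\eta_t=X(\kappa_tz)$, for $z\in\mR^{p_2}$.
\end{definition}

The space $X(\cS_t)$ is the memory at time $t$. By (G1), it is formed linearly from the earlier memory and the inputs received since then. By (G2), the actuator signal is read from the memory. Condition (G3) says that the memory commutes with the field already emitted.

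Every admissible controller is of this kind, with $\cN=\{0\}$. Indeed, in the integrator form, $z^\rT\xi_t=X(\Xi_tz)$ for $z\in\mR^n$, where
\begin{equation}\label{Xi}
\Xi_tz:=(z,\ 1_{[0,t]}e^\rT z,\ 1_{[0,t]}b^\rT z),\qquad \Xi_s^*\cJ\Xi_t=\Theta_{\min(s,t)}.
\end{equation}
Take $\cS_t:=\operatorname{ran}\Xi_t$ and $\lambda_t:=\Xi_tc_t^\rT$. Then (G1) and (G2) are clear, and (G3) is the integral of the second equation in (\ref{PR}).

Generalized controllers also have state variables. By \cite[Theorem 1.1]{CB}, any family of finite-dimensional spaces indexed by a real interval, with compatible linear transition maps, is a direct sum of one-dimensional families supported on subintervals. Applied to the maps $\pi_s:\cS_t\to\cS_s$, this gives intervals $I_j$ and bases $\{f_j(t):t\in I_j\}$ of the spaces $\cS_t$, with $\pi_sf_j(t)=f_j(s)$ for $s\leqslant t$ in $I_j$. On $I_j$, the variable $\xi_j:=X(f_j)$ obeys
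\[
\rd\xi_j=e_j\,\rd y+b_j\,\rd\omega+\rd\nu_j,
\]
where $\nu_j$ is an ancillary process which may jump. Variables may thus be created or discarded, and may commute with one another, but at most $n$ are present at any time.

To express the cost, let $\mL:=L^2([0,T],\mR^{p_2})$ and define the Hilbert-Schmidt operator $L:\cH\to\mL$ by $(Lf)(t):=\lambda_t^*f$. We denote the controller by $L$ as well. For $g=(g_0,g_1,g_2)\in\cG_0:=\mR^{2n}\oplus L^2([0,T],\mR^{m_1})\oplus L^2([0,T],\mR^{m_2})$ and $\zeta\in\mL$, solve the deterministic equation
\[
\dot x=Ax+Bg_1+E(dg_2+\zeta),\qquad (x_0,\xi_0)=\sqrt P\,g_0,
\]
and define bounded operators $U,\Gamma,\Phi,\Psi$ by
\[
(\xi_0,\ Cx+Dg_1,\ g_2)=Ug+\Gamma\zeta\in\cH_0,\qquad Fx+G\zeta=\Phi g+\Psi\zeta.
\]
The operators $\Gamma$ and $\Phi$ are Hilbert-Schmidt. Put $L_0:=L|_{\cH_0}$. The operator $L_0\Gamma$ is a Volterra operator with a square integrable kernel, so the loop equation $\zeta=L(Ug+\Gamma\zeta+\nu)$, with $\nu\in\cN$, is uniquely solvable. The symmetrized covariance of $(g,\nu)$ is the identity. The mean square cost is therefore
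\begin{equation}\label{EL}
\cE(L):=\|\Phi+\Psi(I-L_0\Gamma)^{-1}L_0U\|_2^2+\|\Psi(I-L_0\Gamma)^{-1}L|_{\cN}\|_2^2,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert-Schmidt norm. For an admissible controller, $\cE(L)=\cE_0(P,u)$.

Since $L|_\cN(L|_\cN)^*=LL^*-L_0L_0^*$, the cost depends only on $L_0$ and $LL^*$. Accordingly, we say that controllers $L_k$ \emph{converge} to $L$ if $L_k|_{\cH_0}\to L|_{\cH_0}$ and $L_kL_k^*\to LL^*$ in the weak operator topology.

\begin{theorem}\label{th:exist}
Suppose (\ref{std}) holds and $P\in\mP$. Then every sequence of admissible controllers with bounded costs has a subsequence $L_k$ which converges to a generalized controller $L$ of order $n$, and
\[
V_0(P)\leqslant\cE(L)\leqslant\liminf_{k\to\infty}\cE(L_k).
\]
In particular, every minimizing sequence has a subsequence converging to a generalized controller of order $n$ whose cost equals $V_0(P)$.
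\end{theorem}

The proof is given in Appendix~\ref{app:exist}. The upper bound comes from lower semicontinuity. The lower bound requires the construction of admissible controllers whose costs tend to $\cE(L)$.

\section{An explicitly solvable problem}\label{sec:ex}

Let all dimensions equal $2$, and let
\begin{equation}\label{exdata}
A=B=C=E=0,\qquad D=d=G=I,\qquad F=-I.
\end{equation}
The plant is an isolated oscillator with zero Hamiltonian. It is PR, and (\ref{std}) holds. The controller must use its initial correlation with the plant to keep $\zeta$ close to $x$, so this is a coherent filtering problem in the sense of \cite{VPf}. For $c\in\mR^{2\times2}$ and $r\in\mR$, put
\[
q(c):=\Tr(P_{11}-2cP_{21}+cP_{22}c^\rT),\qquad
\varphi(r):=\begin{cases}-r-\ln(1-r),&r\leqslant1/2,\\ r-1+\ln2,&r\geqslant1/2.\end{cases}
\]
Since $\Tr(cP_{22}c^\rT)\geqslant2\sqrt{\det P_{22}}\,|\det c|$, the quadratic function $q(c)+2\det c$ is strictly convex when $\det P_{22}>1$. Denote its minimizer by $c_P$.

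\begin{theorem}\label{th:ex}
For the data (\ref{exdata}), all $P\in\mP$ and $\tau:=T-t>0$,
\begin{equation}\label{Vex}
V_t(P)=\min_{c\in\mR^{2\times2}}\{\tau q(c)+2\varphi(\tau\det c)\}.
\end{equation}
If $T>1/2$, then the following also hold.
\begin{itemize}
\item[(a)] On the nonempty open set $\cO:=\{(t,P):\det P_{22}>1,\ \tau\det c_P>1/2\}$, the function $V$ is real analytic, $\rho[V]>0$, and no admissible controller is optimal.
\item[(b)] For $\tau>1/2$, the function $V_t$ is not differentiable at $P_{11}=11I$, $P_{12}=2I$, $P_{22}=I$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:ex}. For example, the matrix with $P_{11}=11I$, $P_{12}=3I$, $P_{22}=2I$ has $c_P=I$, and its residual for $\tau>1/2$ is
\[
\rho[V]=\frac{3(2\tau-1)}{1+\tau}.
\]
This matrix and the one in (b) both exceed $I/2$, so they are covariance matrices of quantum states. On $\cO$, the infimum is approached by amplifying the controller mode almost instantaneously, with power gain $2\tau\det c_P$, and then letting it decay into the output field.

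\section{Concluding remarks}\label{sec:concl}

The minimum cost function of the finite-horizon CQLQG problem has been characterized without smoothness or nondegeneracy assumptions, and the quasi-separated gain formulas have been extended to all nearly optimal controllers. Under (\ref{std}), the infimum is attained by a generalized controller of the same order. The explicit solution shows that both the variational inequality and the enlargement of the controller class are needed.

Some questions remain. The controller of Theorem~\ref{th:exist} is optimal among limits of admissible controllers with bounded costs. We do not claim that every controller in Definition~\ref{def:gen} is such a limit. The equations of Corollary~\ref{cor:BVP} are proved for admissible optimal controllers only, and their counterparts at impulses have yet to be found. Efficient numerical solution of (\ref{VI}) is not addressed here.

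\appendix

\section{Proof of Theorem~\ref{th:exist}}\label{app:exist}

\subsection{An a priori bound}

If $K$ is a Volterra operator on $\mL$ with a square integrable kernel, then
\begin{equation}\label{Volt}
\|(I-K)^{-1}\|\leqslant\sqrt2\exp(\|K\|_2^2).
\end{equation}
Indeed, $\zeta=\phi+K\zeta$ implies $|\zeta_t|^2\leqslant2|\phi_t|^2+2\int_0^t|K(t,s)|^2\rd s\int_0^t|\zeta_s|^2\rd s$, and Gronwall's lemma applies.

\begin{lemma}\label{lem:bound}
On any set of generalized controllers with bounded costs, $\|L\|_2$ is bounded.
\end{lemma}

\begin{proof}
The operator $\Psi$ has a bounded left inverse. To recover $\zeta$ from $z=\Psi\zeta$, substitute $\zeta=(G^\rT G)^{-1}G^\rT(z-Fx)$ into the equation for $x$. The operator $U$ has a bounded right inverse. Given $f\in\cH_0$, take $g_0=P^{-1/2}(0,f_0)$, $g_2=f_2$ and $g_1=D^\rT(f_1-Cx)$.

Hence (\ref{EL}) bounds the Hilbert-Schmidt norm of $W:=(I-L\Gamma)^{-1}L$. Since $L=(I+W\Gamma)^{-1}W$ and $W\Gamma$ is a Volterra operator, (\ref{Volt}) completes the proof.
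\end{proof}

\subsection{Passage to the limit}

\begin{lemma}\label{lem:limit}
Let $L_k$ be generalized controllers of order $n$ on a common space $\cH$, with $\|L_k\|_2$ bounded. Suppose $L_k|_{\cH_0}\to L_0$ and $L_kL_k^*\to S$ weakly. Then $L_k$ converges to a generalized controller $L$ of order $n$, and $\cE(L)\leqslant\liminf\cE(L_k)$. If also $\|L_k\|_2^2\to\Tr S$, then $\cE(L_k)\to\cE(L)$.
\end{lemma}

\begin{proof}
Fix a free ultrafilter on the positive integers and take limits along it. For a Hilbert space $\cK$, the ultrapower $\wh\cK$ consists of classes $[f_k]$ of bounded sequences modulo those tending to zero, with inner product $\lim\bra f_k,g_k\ket$. It is a Hilbert space containing $\cK$ as the constant sequences. For a bounded sequence of operators $Y_k$ from $\cK$ to an $L^2$ space, let $\wh Y[f_k]$ be the weak limit of $Y_kf_k$. Then $\wh Y^*\phi=[Y_k^*\phi]$. For an orthonormal basis $\phi_j$ of the $L^2$ space,
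\begin{equation}\label{Fatou}
\|\wh Y\|_2^2=\sum_j\lim_k\|Y_k^*\phi_j\|^2\leqslant\lim_k\|Y_k\|_2^2.
\end{equation}

\emph{The controller.} Let $\cJ$ and $\pi_t$ act termwise on $\wh\cH$. They preserve $\cH_0$ and its orthogonal complement, which is therefore an ancillary noise. Put $L:=\wh L$. This is a Hilbert-Schmidt operator with $L|_{\cH_0}=L_0$ and $LL^*=S$. Its kernel $\lambda$ satisfies
\begin{equation}\label{intlam}
\int_s^t\lambda_rz\,\rd r=L^*(1_{[s,t]}z)=\Big[\int_s^t\lambda_r^kz\,\rd r\Big],\qquad z\in\mR^{p_2}.
\end{equation}
Let $\cS_t$ consist of the classes $[f_k]$ with $f_k\in\cS_t^k$. It lies in $\pi_t\wh\cH$. It is spanned by the $n$ classes formed from orthonormal bases of the $\cS_t^k$, padded with zero vectors. Conditions (G1) and (G3) hold termwise, in view of (\ref{intlam}).

For (G2), the same formula gives
\[
\int_{t-h}^t\lambda_rz\,\rd r\in\pi_t\wh\cH,\qquad \pi_t\int_t^{t+h}\lambda_rz\,\rd r\in\cS_t.
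\]
At a Lebesgue point $t$ of $\lambda$, divide by $h$ and let $h\to0$. This yields $\lambda_tz=\pi_t\lambda_tz\in\cS_t$.

\emph{The cost.} Put $\cG:=\cG_0\oplus\cN$, where $\cH=\cH_0\oplus\cN$. Extend $U$ by the identity on $\cN$, and $\Phi$ by zero. Then $\cE(L_k)=\|Z_k\|_2^2$, where
\[
Z_k:=\Phi+\Psi W_kU,\qquad W_k:=(I-L_k\Gamma)^{-1}L_k=L_k(I+\Gamma W_k).
\]
The $W_k$ are bounded by (\ref{Volt}). The compact operator $\Gamma$ turns weak convergence of bounded sequences into norm convergence. Hence $\wh W=L+L\Gamma\wh W$, that is, $\wh W=(I-L_0\Gamma)^{-1}L$.

Since $DD^\rT=I$, the operator $UU^*-I$ is compact and vanishes on $\cN$. It therefore annihilates $\wh\cH\ominus\cH_0$ when acting termwise. Consequently, the termwise action of $U$ is the direct sum of $U:\cG_0\to\cH_0$ and a coisometry from $\wh\cG\ominus\cG_0$ onto $\wh\cH\ominus\cH_0$. Comparison with (\ref{EL}) gives $\|\wh Z\|_2^2=\cE(L)$. By (\ref{Fatou}), $\cE(L)\leqslant\lim\cE(L_k)$.

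Now suppose $\|L_k\|_2^2\to\Tr S$. For every orthogonal projection $\varpi$ of finite rank,
\begin{equation}\label{tight}
\|(I-\varpi)L_k\|_2^2\to\Tr((I-\varpi)S),
\end{equation}
and the right-hand side can be made arbitrarily small. Since $Z_k=\Phi+\Psi L_k(I+\Gamma W_k)U$, the operators $Z_k$ are then, for large $k$, arbitrarily close in $\|\cdot\|_2$ to operators with range in one fixed finite-dimensional space. The tails of the series in (\ref{Fatou}) for $Z_k$ are thus uniformly small, and equality holds there.

The number $\cE(L)$ depends only on $L_0$ and $S$, and not on the ultrafilter. This gives the assertions about ordinary limits.
\end{proof}

\subsection{Absence of a cost gap}

\begin{lemma}\label{lem:spare}
Suppose $\omega$ is enlarged by finitely many pairs of channels, and $d$ by zero columns. Then the cost of any admissible controller for the enlarged problem is a limit of costs of admissible controllers for the original problem.
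\end{lemma}

\begin{proof}
Let $\beta_1,\dots,\beta_l$ be the $n\times2$ gains of the additional channels. Discard these channels, keep $b$ and $R$, and replace $e$ with
\[
e+\sqrt2\sum_{j=1}^l\cos(jkt)\,[\beta_j\ \ 0].
\]
The matrix $\cC$ is unchanged. The matrices $\cA$ and $\cB\cB^\rT$ are dominated by one integrable function. By the Riemann-Lebesgue lemma, they converge weakly in $L^1$, as $k\to\infty$, to those of the enlarged system. The solutions of (\ref{Pdot}) are therefore bounded and equicontinuous, and every uniform limit point solves the equation of the enlarged system. Hence the costs converge.
\end{proof}

\begin{lemma}\label{lem:nogap}
If the controllers $L_k$ in Lemma~\ref{lem:limit} are admissible, then $\cE(L)\geqslant V_0(P)$.
\end{lemma}

\begin{proof}
We construct controllers $\wt L_k$ with $p_2$ additional noise channels which have the same limits $L_0$, $S$ and satisfy $\|\wt L_k\|_2^2\to\Tr S$.

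\emph{Step 1: splitting the output.} Let $Y_h^+$ and $Y_h^-$ be the operators on $\mL$ which average over $[t,t+h]$ and $[t-h,t]$, with functions extended by zero. They are compact, adjoint to each other, and tend strongly to $I$ as $h\to0$.

The operators $L_kL_k^*$ are bounded in trace norm, so $\|YL_k\|_2\to\|Y\sqrt S\|_2$ for each compact $Y$. We can therefore choose $h=h_k\to0$ so slowly that
\begin{equation}\label{slow}
\|Y_h^+L_k\|_2^2\to\Tr S,\qquad \|(Y_h^+-Y_h^-)L_k\|_2\to0.
\end{equation}
Take the $k$th controller in integrator form. Suppressing $k$ in the new notation, put
\[
c^{(1)}_t:=\frac1h\int_t^{t+h}c_r\,\rd r,\qquad c^{(2)}:=c-c^{(1)},\qquad \lambda_t^{(j)}:=\Xi_t(c_t^{(j)})^\rT.
\]
Let $L^{(j)}$ be the operator with kernel $\lambda^{(j)}$, so that $L_k=L^{(1)}+L^{(2)}$.

At time $t$, the kernel of $L^{(1)}$ is the projection under $\pi_t$ of the kernel of $Y_h^+L_k$. The kernel of $Y_h^-L_k$ already lies in the range of $\pi_t$. Hence $\|L^{(1)}-Y_h^+L_k\|_2\leqslant\|(Y_h^+-Y_h^-)L_k\|_2$, and (\ref{slow}) gives
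\begin{equation}\label{L12}
\|L^{(1)}\|_2^2\to\Tr S,\qquad L^{(2)*}\to0\ \text{ strongly}.
\end{equation}
In particular, $L^{(1)}\to L_0$ and $L^{(1)}L^{(1)*}\to S$ weakly.

\emph{Step 2: a controller with the same CCR matrix.} Put $b^{(j)}:=\Theta(c^{(j)})^\rT\wt J_2$, so that
\begin{equation}\label{bj}
c^{(j)}\Theta+\wt J_2(b^{(j)})^\rT=0.
\end{equation}
By (\ref{PR}) and (\ref{std}), $b=[\,b^{(1)}+b^{(2)}\ \ b^\circ\,]$, where $b^\circ$ consists of the last $m_2-p_2$ columns. Define a new controller by
\[
\wt a:=-b^{(1)}c^{(2)},\qquad \wt b:=[\,b^{(1)}\ \ b^\circ\ \ b^{(2)}\,],\qquad \wt c:=c^{(1)},\qquad \wt e:=e.
\]
The gain $b^{(2)}$ has been moved to the additional channels. By (\ref{bj}),
\[
\wt a\Theta+\Theta\wt a^\rT=b^{(1)}\wt J_2(b^{(2)})^\rT+b^{(2)}\wt J_2(b^{(1)})^\rT.
\]
These are exactly the cross terms lost from $bJ_2b^\rT$. The new controller thus satisfies (\ref{PR}) with the same nonsingular $\Theta$. By Lemmas~\ref{lem:gauge} and \ref{lem:spare}, its operator $\wt L_k$ has $\cE(\wt L_k)\geqslant V_0(P)$.

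\emph{Step 3: four Volterra operators.} For $i,j\in\{1,2\}$, let $K_{ij}$ be the Volterra operator with kernel
\[
c_t^{(i)}b_s^{(j)}=\lambda_t^{(i)*}\cJ\lambda_s^{(j)}\wt J_2,\qquad s\leqslant t,
\]
where (\ref{Xi}) is used. It is the triangular truncation of $L^{(i)}\cJ L^{(j)*}\wt J_2$. Truncation is an orthogonal projection in the Hilbert-Schmidt class, so all the norms $\|K_{ij}\|_2$ are bounded in $k$. Moreover:
\begin{itemize}
\item[(i)] The sequence $K_{11}$ is precompact in $\|\cdot\|_2$, since (\ref{tight}) holds for $L^{(1)}$.
\item[(ii)] The sequence $K_{12}$ tends to zero weakly in the Hilbert-Schmidt class, by (\ref{L12}).
\item[(iii)] The sequences $K_{21}^*$ and $K_{22}^*$ tend to zero strongly.
\end{itemize}
To see (iii), note that $\|K_{2j}^*\phi\|\leqslant\|L^{(j)}\|_2\sup_s\|L^{(2)*}(1_{[s,T]}\phi)\|$. The strong convergence in (\ref{L12}) is uniform on the compact set $\{1_{[s,T]}\phi:0\leqslant s\leqslant T\}$.

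\emph{Step 4: the limit of the new controllers.} On the first $p_2$ channels of $\omega$, the operator $L^{(i)}$ acts as $K_{i1}+K_{i2}$. Let $M_i$ act as $K_{i1}$ on these channels, as $K_{i2}$ on the additional channels, and as $L^{(i)}$ on all other inputs. For an input $f$, the signals $\zeta^{(i)}:=c^{(i)}\wt\xi$ of the new controller satisfy $\zeta^{(i)}=M_if-K_{i1}\zeta^{(2)}$. Hence
\[
\wt L_k=M_1-K_{11}N,\qquad N:=(I+K_{21})^{-1}M_2.
\]
The operators $N$ are bounded by (\ref{Volt}). By (\ref{L12}) and (iii), $N^*=M_2^*-N^*K_{21}^*$ tends to zero strongly. Together with (i), this gives $\|K_{11}N\|_2\to0$.

It remains to examine $M_1$. By (ii), $M_1|_{\cH_0}\to L_0$ weakly. Also,
\[
M_1M_1^*-L^{(1)}L^{(1)*}=-K_{11}K_{12}^*-K_{12}K_{11}^*.
\]
By (i) and (ii), the right-hand side tends to zero weakly, and so does its trace. Thus $\wt L_k|_{\cH_0}\to L_0$, $\wt L_k\wt L_k^*\to S$ and $\|\wt L_k\|_2^2\to\Tr S$. Lemma~\ref{lem:limit}, with the additional channels as the ancillary noise, gives $\cE(L)=\lim\cE(\wt L_k)\geqslant V_0(P)$.
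\end{proof}

Now take a sequence of admissible controllers with bounded costs. By Lemma~\ref{lem:bound} and the separability of $\cH_0$ and $\mL$, it has a subsequence along which $L_k$ and $L_kL_k^*$ converge weakly. Lemmas~\ref{lem:limit} and \ref{lem:nogap} then prove Theorem~\ref{th:exist}.

\section{Proof of Theorem~\ref{th:ex}}\label{app:ex}

We shift time to $[0,\tau]$ and use the integrator form. Then $\Theta=\theta\bJ$ with $\theta_0=1$, and (\ref{PR}) reads
\begin{equation}\label{theta}
b=-\theta\adj c,\qquad \dot\theta=\theta^2\det c+\det e,
\end{equation}
where $\adj$ denotes the adjugate. By Lemma~\ref{lem:gauge}, admissible controllers correspond to $c,e\in L^2$ for which $\theta$ stays finite and positive. The blocks $P_{11}$, $P_{12}$ are constant, and $\dot P_{22}=bb^\rT+ee^\rT$. By Fubini's theorem, the cost is
\begin{equation}\label{costex}
\int_0^\tau q(c_s)\,\rd s+\int_0^\tau\bra S_s,bb^\rT+ee^\rT\ket\,\rd s,\qquad S_s:=\int_s^\tau c_r^\rT c_r\,\rd r.
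\end{equation}
We will use two facts about positive semi-definite matrices of order $2$. They satisfy $\bra M,N\ket\geqslant2\sqrt{\det M\det N}$, and $\sqrt{\det}$ is superadditive on them. The function $\varphi$ is convex and $C^1$, has minimum $\varphi(0)=0$, and satisfies $|\varphi'|\leqslant1$.

\subsection{Lower bound}

Let $\bar c$ be the time average of $c$. By convexity, the first integral in (\ref{costex}) is at least $\tau q(\bar c)$. We show that the second is at least $2\varphi(\tau\det\bar c)$.

Replace $S$ with $S+\varepsilon I$, which changes that integral by $O(\varepsilon)$, and put $\sigma:=\sqrt{\det S}$. Then
\[
-2\sigma\dot\sigma=\bra S,\adj(c^\rT c)\ket\geqslant2\sigma|\det c|,
\]
so that $-\dot\sigma\geqslant|\det c|$. Since $bb^\rT=\theta^2\adj(c^\rT c)$, we also have
\begin{equation}\label{rate}
\tfrac12\bra S,bb^\rT+ee^\rT\ket\geqslant\sigma(-\dot\sigma\theta^2+|\det e|).
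\end{equation}
Choose $\varsigma=\pm1$ with $\varsigma\det\bar c\geqslant0$, and define
\[
\mu_s:=\frac12\int_s^\tau(\det c-\varsigma\dot\sigma),\qquad \nu:=\dot\theta+\theta^2\dot\mu.
\]
Then $\mu\dot\mu\leqslant0$ and $|\dot\mu|+|\det c+\dot\mu|=-\dot\sigma$. It follows that $|\mu|\leqslant\sigma$ and, by (\ref{theta}), that $\theta^2|\dot\mu|+|\nu|\leqslant-\dot\sigma\theta^2+|\det e|$. The right-hand side of (\ref{rate}) is therefore at least $-\mu\dot\mu\theta^2+|\mu\nu|$.

The function $r:=\mu\theta$ satisfies $\dot r=\dot\mu\theta(1-r)+\mu\nu$. Hence
\[
\frac{\rd}{\rd s}\varphi(r)-\mu\dot\mu\theta^2+|\mu\nu|\ \geqslant\ \dot\mu\theta\,\big((1-r)\varphi'(r)-r\big)\ \geqslant\ 0.
\]
Indeed, the last bracket vanishes for $r\leqslant1/2$. For $r>1/2$ it equals $1-2r<0$, while $\dot\mu\theta\leqslant0$. Since $r_0=\mu_0$ and $r_\tau=0$, the integral of the left-hand side of (\ref{rate}) is at least $\varphi(\mu_0)$.

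Finally, superadditivity and the quadratic nature of the determinant give
\[
\sigma_0\geqslant\tau|\det\bar c|+\int_0^\tau|\det(c-\bar c)|,\qquad \int_0^\tau\det c=\tau\det\bar c+\int_0^\tau\det(c-\bar c).
\]
As $\sigma_\tau=\varepsilon$, this implies $\varsigma\mu_0\geqslant\tau|\det\bar c|-\varepsilon/2$. We have $\varsigma\mu_0\geqslant0$, and $\varphi$ increases away from the origin. Letting $\varepsilon\to0$ proves the lower bound in (\ref{Vex}).

\subsection{Upper bound}

Take a constant $c$ and put $r:=\tau\det c$. If $e=0$ and $\theta$ starts from a value $\theta_*>0$ with $r\theta_*\leqslant1/2$, then $\theta_s=\theta_*/(1-s\theta_*\det c)$. The second integral in (\ref{costex}) is then
\[
2(\det c)^2\int_0^\tau(\tau-s)\theta_s^2\,\rd s=2\varphi(r\theta_*).
\]
With $\theta_*=1$, this settles the case $r\leqslant1/2$.

If $r>1/2$, switch the output matrix off on a short initial interval. On that interval, take $e$ to be a constant multiple of $c^{-1}\operatorname{diag}(1,-1)$, chosen to lower $\theta$ from $1$ to $\theta_*=1/(2r)$. Such an $e$ satisfies $\bra\tau c^\rT c,ee^\rT\ket=2r|\det e|$. As the interval shrinks, its contribution to (\ref{costex}) therefore tends to $2r(1-\theta_*)=2r-1$. The rest of the second integral tends to $2\varphi(1/2)=2\ln2-1$. The sum is $2\varphi(r)$, which proves (\ref{Vex}).

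\subsection{Failure of the equation, of attainment and of smoothness}

We have $\varphi(r)\geqslant r-1+\ln2$, with equality for $r\geqslant1/2$. On $\cO$, therefore,
\[
V_t(P)=\tau v(P)-2+2\ln2,\qquad v(P):=q(c_P)+2\det c_P,
\]
and $v$ is a rational function. The set $\cO$ is nonempty by the example in Section~\ref{sec:ex}.

Write $c:=c_P$ and $r:=\tau\det c>1/2$. Then $Q=\tau[-I\ \ c]^\rT[-I\ \ c]$. The stationarity condition $cP_{22}-P_{12}=-(\adj c)^\rT$ gives $H_{22}=-rI$. For any triple $u=(b,e,R)$, let $\gamma:=-\adj b$ be its output matrix from (\ref{ac}). Then
\begin{align*}
\partial_tV+\Pi_t(P,u,Q)&=q(\gamma)-v+\tau(|cb|^2+|ce|^2)+2r(\det b+\det e)\\
&\geqslant q(\gamma)-v+2r(|\det\gamma|+\det\gamma).
\end{align*}
Here $q(\gamma)-v\geqslant-2\det\gamma$, strictly unless $\gamma=c$. If $\det\gamma>0$, the last expression is at least $(4r-2)\det\gamma>0$. If $\det\gamma\leqslant0$, then $\gamma\neq c$, and it is again positive. It is also continuous and coercive in $\gamma$, so $\rho[V]>0$.

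Along an optimal admissible trajectory, (\ref{DP}) would be constant. Then $\partial_tV+\Pi$ would vanish almost everywhere while the trajectory is in $\cO$, which is impossible. This proves (a).

At the matrix in (b),
\[
q(c)+2\det c=18+(\Tr c-2)^2+(c_{12}-c_{21})^2.
\]
Every $c=\operatorname{diag}(1+\alpha,1-\alpha)$ with $\tau(1-\alpha^2)\geqslant1/2$ is thus a minimizer in (\ref{Vex}). Each of them gives a different supergradient $\tau[-I\ \ c]^\rT[-I\ \ c]$ of $V_t$. This proves (b).

\end{document}
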